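# Effective Conductance and Degree-Independent Propagation Stability in Undirected Synchronization Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propagation stability requires that the output energy caused by a disturbance not grow across vertex cutsets leading away from its source. The known general test becomes more demanding as the largest vertex degree grows. This article asks when high degree is really an obstacle, for undirected networks of identical linear subsystems. It is shown that degree can be replaced by an effective conductance, provided that the subsystem obeys a closed-loop gain bound along a half-line of feedback gains. For subsystems with a nonsingular transfer matrix, this condition is also necessary for propagation stability of all networks that meet the conductance bound. For such subsystems and unit edge weights, a dichotomy follows: a minor-closed graph family admits a non-passive subsystem that is propagation stable on all of its connected members if and only if it omits some complete bipartite graph $K_{2,r}$. For damped second-order subsystems and unit weights, the required damping is found exactly on every tree, and within a factor of three on every minor-closed family that omits some $K_{2,r}$.

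## I. Introduction

A network of coupled devices may synchronize and yet carry a local disturbance to remote devices with growing amplitude. For chains, this is the subject of string stability, where size-independent bounds are available for suitably designed symmetric couplings [1]. Stüdli, Seron and Middleton [2] extended the strict form of the concept to trees. Sarker and Roy [3] proved that responses decrease across cutsets in scalar discrete-time consensus processes.

Roy, Sarker and Xue [4] formulated *propagation stability* for general networks of identical linear subsystems, and gave a sufficient condition for it. The subsystem is placed in a proportional feedback loop whose gain is the weighted degree of a vertex, and this loop must not amplify. Their test is sharp at a vertex with a single incoming edge. However, only passive subsystems pass it for all degrees. For swing-type dynamics, it asks for damping proportional to the square root of the largest degree.

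This leaves a natural question. *Does a hub really need more damping? On which graph families can one fixed non-passive subsystem be propagation stable, whatever the size and the degrees?* The purpose of this article is to address the question for undirected networks. There are three contributions.

1) Degree is replaced by the effective conductance from a vertex to a cutset, under a gain condition on the subsystem (Theorems 1 and 2). When the subsystem's transfer matrix is nonsingular, that condition is necessary and sufficient for the class of networks with a given conductance bound.

2) For single-input single-output (SISO) subsystems, the test is refined so that it contains the test of [4] on every undirected graph (Theorem 3).

3) For unit weights and nonsingular transfer matrices, the question is answered for all minor-closed graph families (Theorem 4). The obstruction is $K_{2,r}$. Trees and outerplanar graphs tolerate non-passive subsystems at unbounded degree, while series-parallel and planar graphs do not.

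The gain condition says that a half-line lies in an $H_\infty$ performance region, in the sense of Li, Duan and Chen [5]. They use such regions to bound a network-wide gain through the modes of the Laplacian. Here we diagonalize a different Laplacian, reweighted by the Green function of the observed vertex, which allows individual vertices to be compared. Resistance distances have also been used to rank disturbance locations by their total impact [6], but that work does not concern decrease across cutsets. The graph-theoretic step adapts the greedy tree-growing idea of Kleitman and West [7]. Its closest relative known to us is a degree bound of Bousquet, Pierron and Wesolek [8] for 3-connected $K_{2,r}$-minor-free graphs of minimum degree at least four.

Section II describes the model and Section III gives the definitions. The results are proved in Section IV, and applied to second-order subsystems in Section V.

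## II. Model

We use the model of [4]. There are $N\ge2$ subsystems, governed by

$$
\dot{\mathbf x}_i=A\mathbf x_i+B\mathbf u_i,\qquad \mathbf y_i=C\mathbf x_i,\qquad
\mathbf u_i=\alpha\sum_{j\ne i}g_{ij}(\mathbf y_j-\mathbf y_i)+\gamma_i\mathbf w. \tag{1}
$$

Here $\mathbf u_i,\mathbf y_i\in\mathbb R^m$ and $\alpha>0$. The disturbance $\mathbf w$ is locally square integrable and enters at one source $q$, so $\gamma_q=1$ and $\gamma_i=0$ otherwise. Responses are taken from zero initial state.

Throughout, $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $g_{ij}=g_{ji}\ge0$. The graph $\Gamma$, with vertex set $\mathcal V$ and an edge wherever $g_{ij}>0$, is connected. Its Laplacian is $L$, and its largest weighted degree is $\Delta=\max_iL_{ii}$. The synchronization manifold is asymptotically stable if $A-\alpha\lambda BC$ is Hurwitz for every nonzero eigenvalue $\lambda$ of $L$ [9].

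The open- and closed-loop transfer matrices of the subsystem are

$$
T(s)=C(sI-A)^{-1}B,\qquad G_\lambda(s)=C(sI-A+\lambda BC)^{-1}B .
$$

The subsystem is called *nonsingular* if $\det T(s)\not\equiv0$. This assumption is used only for necessity statements.

A *trajectory* is a zero-state input-output pair $(\mathbf u,\mathbf y)$ of the subsystem. For a horizon $\tau>0$, the norm of $L_2[0,\tau]$ is written $\|\cdot\|$. The subsystem is *passive* if $\int_0^\tau\mathbf u^{T}\mathbf y\,dt\ge0$ for all trajectories and horizons. The norm $\|G\|_\infty$ is taken to be infinite if $G$ has a pole in the closed right half plane. It thus always equals the supremum over $\tau$ of the gain of $G$ on $L_2[0,\tau]$.

## III. Propagation Stability, Margin and Exposure Definitions

Let $E_i(\tau)=\|\mathbf y_i\|^2$. A set $\mathcal V_C$ is a *separating cutset* for $q$, with *far side* $\mathcal V_B$, if $\mathcal V$ is the disjoint union of $\mathcal V_1,\mathcal V_C,\mathcal V_B$, no edge joins $\mathcal V_1$ to $\mathcal V_B$, and $q\notin\mathcal V_B$. The set $\mathcal V_1$ may be empty.

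**Definition 1** ([4]). The network is *propagation stable* if its synchronization manifold is asymptotically stable, and

$$E_b(\tau)\le\max_{j\in\mathcal V_C}E_j(\tau)$$

for all sources, disturbances, horizons, separating cutsets and vertices $b\in\mathcal V_B$.

In this notation, the local test of [4] is that $\|G_\lambda\|_\infty\le1/\lambda$ for $\lambda=\alpha L_{ii}$, $i=1,\dots,N$. Our condition separates the feedback gain from the bound.

**Definition 2.** The subsystem has *attenuation margin* $k>0$, or simply *margin* $k$, if $\|G_\lambda\|_\infty\le1/k$ for all $\lambda\ge k$.

Since $\mathbf y=G_\lambda(\mathbf u+\lambda\mathbf y)$, it is equivalent to require

$$
\|\mathbf u+\lambda\mathbf y\|\ge k\|\mathbf y\|\quad\text{for all trajectories, all horizons and all }\lambda\ge k. \tag{2}
$$

A passive subsystem has every margin. If (2) holds and $0<\lambda<k$, the triangle inequality gives

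$$\|\mathbf u+\lambda\mathbf y\|\ge\|\mathbf u+k\mathbf y\|-(k-\lambda)\|\mathbf y\|\ge\lambda\|\mathbf y\|.$$

Hence margin $k$ implies every smaller margin, and makes $G_\lambda$ stable for all $\lambda>0$. By stabilizability and detectability, $A-\lambda BC$ is then Hurwitz for all $\lambda>0$. So any positive margin makes the synchronization manifold asymptotically stable.

Next, regard the weights as electrical conductances. The *effective conductance* from a vertex $i$ to a nonempty set $S\not\ni i$ is

$$
c(i,S)=\min\Big\{\sum_{\{j,l\}}g_{jl}(f_j-f_l)^2:\ f_i=1,\ f=0\text{ on }S\Big\}. \tag{3}
$$

We use the following standard facts [10, Ch. 2]. The minimizer satisfies $0\le f\le1$, has $Lf=0$ outside $S\cup\{i\}$, and gives $c(i,S)=\sum_jg_{ij}(1-f_j)$. Also, $c(i,S)$ is nondecreasing in $S$, and is at most the weight of any edge cut separating $i$ from $S$.

For a vertex set $W$, let $\partial W$ be the set of vertices outside $W$ that have a neighbor in $W$.

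**Definition 3.** A *front* is either a single vertex, or a set $W\cup\partial W$ with $W$ nonempty and connected. The *exposure* of $\Gamma$ is

$$\kappa=\max\{c(i,S):\ S\text{ is a front},\ i\notin S\}.$$

Always $\kappa\le\Delta$. In a tree, one edge separates a front from any given vertex outside it, so $\kappa$ is simply the largest edge weight.

Exposure can be computed in polynomial time. Indeed, for a given $i$, monotonicity shows that it is enough to consider single vertices, and those sets $W$ that are components of the graph left after deleting $i$ and its neighbors.

## IV. Propagation Stability Analysis

We begin with a single cutset. Ground $\mathcal V_C$, inject a unit current at $b\in\mathcal V_B$, and let $p_{bj}$ be the current leaving through $j\in\mathcal V_C$. These numbers are nonnegative and sum to one. They do not depend on the subsystem, the disturbance or the horizon.

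**Theorem 1.** *Let the subsystem have margin $k$, and let $\mathcal V_C$ be a separating cutset. If $\alpha\,c(i,\mathcal V_C)\le k$ for all $i\in\mathcal V_B$, then for every disturbance, horizon and $b\in\mathcal V_B$,*

$$
E_b(\tau)\le\sum_{j\in\mathcal V_C}p_{bj}E_j(\tau). \tag{4}
$$

*Proof.* Absorb $\alpha$ into the weights, so that $\alpha=1$. Let $U$ be the component of $b$ in the subgraph induced by $\mathcal V_B$. Then $q\notin U$ and $\partial U\subseteq\mathcal V_C$.

Let $\phi$ be the potential of the unit current. It is positive on $U$ and zero elsewhere. The vector $L\phi$ equals $1$ at $b$, equals $-p_{bj}$ at $j\in\mathcal V_C$, and vanishes otherwise. Define the downhill currents and the outflows by

$$J_{ij}=g_{ij}\max(\phi_i-\phi_j,0),\qquad J_i=\sum_jJ_{ij}.$$

For every real vector $e$,

$$
\sum_{i,j}J_{ij}(e_j-e_i)=-e^{T}L\phi=\sum_{j\in\mathcal V_C}p_{bj}e_j-e_b. \tag{5}
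$$

We first bound the outflows. Fix $i\in U$, and let $f$ be the minimizer for $c(i,\mathcal V_C)$. The vector $\phi-\phi_if$ vanishes at $i$ and outside $U$, and $L(\phi-\phi_if)\ge0$ on $U\setminus\{i\}$. By the minimum principle, $\phi\ge\phi_if$. Thus $\phi_i-\phi_j\le\phi_i(1-f_j)$, and the right side is nonnegative. Multiplying by $g_{ij}$ and summing positive parts gives

$$
J_i\le\phi_i\,c(i,\mathcal V_C)\le k\phi_i. \tag{6}
$$

By (6), for each $i\in U$ the signal

$$\mathbf z_i=\mathbf y_i+\frac1{k\phi_i}\sum_jJ_{ij}(\mathbf y_j-\mathbf y_i)$$

is a convex combination of outputs. Convexity of the squared norm and (5) yield

$$
\sum_{i\in U}\phi_i\|\mathbf z_i\|^2\le\sum_{i\in U}\phi_iE_i+\frac1k\Big(\sum_{j\in\mathcal V_C}p_{bj}E_j-E_b\Big). \tag{7}
$$

Next, split the coupling into a downhill part and a symmetric part:

$$\phi_ig_{ij}=J_{ij}+g_{ij}\min(\phi_i,\phi_j).$$

The last term vanishes on edges leaving $U$. Let $P$ be the Laplacian on $U$ with weights $g_{ij}\min(\phi_i,\phi_j)$. For $i\in U$, (1) gives

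$$
\phi_i\mathbf u_i=\sum_jJ_{ij}(\mathbf y_j-\mathbf y_i)-\sum_{j\in U}P_{ij}\mathbf y_j, \tag{8}
$$

or equivalently $\mathbf u_i+k\mathbf y_i+\phi_i^{-1}\sum_{j\in U}P_{ij}\mathbf y_j=k\mathbf z_i$.

Let $\Phi=\operatorname{diag}(\phi_i)_{i\in U}$. The matrix $\Phi^{-1/2}P\Phi^{-1/2}$ has real orthonormal eigenvectors $v^l$ and eigenvalues $\mu_l\ge0$. Put $\hat{\mathbf y}_l=\sum_{i\in U}v^l_i\sqrt{\phi_i}\,\mathbf y_i$, and define $\hat{\mathbf u}_l$ and $\hat{\mathbf z}_l$ in the same way. Then

$$\hat{\mathbf u}_l+(k+\mu_l)\hat{\mathbf y}_l=k\hat{\mathbf z}_l .$$

Because the subsystems are identical and linear, $(\hat{\mathbf u}_l,\hat{\mathbf y}_l)$ is a trajectory. So (2) gives $\|\hat{\mathbf y}_l\|\le\|\hat{\mathbf z}_l\|$. Squaring and summing over $l$, we obtain

$$\sum_{i\in U}\phi_iE_i\le\sum_{i\in U}\phi_i\|\mathbf z_i\|^2.$$

Together with (7), this proves (4). ∎

Bounding the conductances by an edge cut shows that a weak interface shields everything behind it.

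**Corollary 1.** *Let the subsystem have margin $k$. If the edges between $\mathcal V_C$ and $\mathcal V_B$ have total weight at most $k/\alpha$, then (4) holds, whatever the size, topology and weights of the far side. In particular, if $\alpha L_{qq}\le k$, no output has more energy than that of the source.*

For necessity statements, we need to know that a disturbance can produce sufficiently rich signals inside the network.

**Lemma 1.** *Let $F$ and $H$ be strictly proper rational $m\times m$ matrices, with $\det F\not\equiv0$. If $\|HF\mathbf w\|\le\|F\mathbf w\|$ for all $\mathbf w$ and $\tau$, then $\|H\|_\infty\le1$. Moreover, for a nonsingular subsystem, the transfer matrix from $\mathbf w$ to any $\mathbf y_i$ in (1) has determinant not identically zero.*

*Proof.* Let $\mathbf y$ be a vector polynomial that vanishes to sufficiently high order at $t=0$. Then $F^{-1}(s)Y(s)$ is strictly proper, so $\mathbf y=F\mathbf w$ for some exponential polynomial $\mathbf w$. Such polynomials are dense in $L_2[0,\tau]$, which proves the first claim.

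For large $|s|$, the transfer matrix from $\mathbf w$ to $\mathbf y_i$ is

$$\sum_{n\ge0}[(-\alpha L)^n]_{iq}\,T(s)^{n+1}=a\,T(s)^{\ell+1}\big(I+O(1/|s|)\big),$$

where $\ell$ is the graph distance from $q$ to $i$, and $a>0$. This proves the second claim. ∎

**Theorem 2.** *Let $k>0$. If the subsystem has margin $k$, then every undirected network with $\alpha\kappa\le k$ is propagation stable. Conversely, if a nonsingular subsystem is propagation stable on every weighted star with $\alpha\kappa\le k$, then it has margin $k$.*

*Proof.* Again take $\alpha=1$. Suppose that the subsystem has margin $k$. Stability of the manifold was noted after Definition 2.

Consider a separating cutset with nonempty far side. If $q\in\mathcal V_C$, put $S=\mathcal V_C'=\{q\}$. Otherwise, let $W$ be the component of $q$ in $\Gamma-\mathcal V_C$, and put $\mathcal V_C'=\partial W$ and $S=W\cup\partial W$. In both cases $S$ is a front, and $\mathcal V_C'\subseteq\mathcal V_C$ is a separating cutset with far side $\mathcal V\setminus S\supseteq\mathcal V_B$. For $i\notin S$, we have $c(i,\mathcal V_C')\le c(i,S)\le\kappa$. Theorem 1, applied to $\mathcal V_C'$, gives the required inequality.

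For the converse, fix $\lambda\ge k$. Join a center $h$ to the source $q$ by an edge of weight $k$. Join $h$ also to $n$ further leaves by edges of weight $\varepsilon=(\lambda-k)/n$, omitting these leaves if $\lambda=k$. For large $n$ this star has $\kappa=k$, so $E_h\le E_q$.

The further leaves share one trajectory $(\mathbf u_0,\mathbf y_0)$, and

$$
\begin{aligned}
\mathbf u_q&=k(\mathbf y_h-\mathbf y_q)+\mathbf w,\\
\mathbf u_h&=k(\mathbf y_q-\mathbf y_h)+(\lambda-k)(\mathbf y_0-\mathbf y_h),\\
\mathbf u_0&=\varepsilon(\mathbf y_h-\mathbf y_0).
\end{aligned}
$$

This system has fixed dimension, so its solution on $[0,\tau]$ depends continuously on $\varepsilon$. Hence $E_h\le E_q$ also holds at $\varepsilon=0$. In that limit,

$$\mathbf y_0=0,\qquad\mathbf y_h=kG_\lambda\mathbf y_q,\qquad\mathbf y_q=(I-k^2G_kG_\lambda)^{-1}G_k\mathbf w.$$

The last transfer matrix has determinant not identically zero, since $G_k=(I+kT)^{-1}T$. Lemma 1 gives $\|kG_\lambda\|_\infty\le1$. ∎

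The converse concerns a class of networks. For an individual graph the condition need not be necessary, as Section V illustrates.

### A. SISO Case: A Bounded Range of Feedback Gains

For SISO subsystems, a bounded part of the half-line in Definition 2 is enough.

**Theorem 3.** *Consider an undirected network with a SISO subsystem and an asymptotically stable synchronization manifold. The network is propagation stable if*

$$
\|G_\lambda\|_\infty\le\frac1{\alpha\kappa}\quad\text{for all }\lambda\in[\alpha\kappa,\ \alpha(2\Delta-\kappa)]. \tag{9}
$$

*Proof.* Take $\alpha=1$, and assume $T\not\equiv0$, since otherwise all outputs vanish. As in Theorem 2, it suffices to prove (4) when $c(i,\mathcal V_C)\le\kappa$ on the far side. We keep $U,\phi,J,P$ from Theorem 1. In particular, $J_i\le\kappa\phi_i$.

Write $\zeta=1/T(s)$. The equations on $U$ give $\mathbf y_b=\sum_{j\in\partial U}F_j\mathbf y_j$, where

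$$F_j(s)=\sum_{i\in U}[(\zeta I+L_{UU})^{-1}]_{bi}\,g_{ij}.$$

Fix $s$ with $\operatorname{Re}s>0$, outside the finite set where $\zeta$ is infinite or $\zeta I+L_{UU}$ is singular. By (9), $|\zeta+\lambda|\ge\kappa$ for $\lambda\in[\kappa,2\Delta-\kappa]$. Choose arbitrary complex values $\eta_j$ outside $U$, and solve $(\zeta I+L)\eta=0$ on $U$. We claim that

$$
|\eta_b|^2\le\sum_{j\in\partial U}p_{bj}|\eta_j|^2. \tag{10}
$$

We may assume $\eta_b\ne0$. Put

$$M=\sum_{i\in U}\phi_i|\eta_i|^2,\qquad \rho=\frac1M\sum_{i\in U}J_i|\eta_i|^2,\qquad \lambda=\rho+\frac{\eta_U^*P\eta_U}{M}.$$

Then $0<\rho\le\kappa$, because $J_b\ge1$ and $J_i\le\kappa\phi_i$. Since $P_{ii}=\phi_iL_{ii}-J_i$,

$$0\le\eta_U^*P\eta_U\le2\sum_{i\in U}P_{ii}|\eta_i|^2\le2(\Delta-\rho)M.$$

So $\lambda\in[\rho,2\Delta-\rho]$. This places $\lambda$ within distance $\kappa-\rho$ of $[\kappa,2\Delta-\kappa]$, and hence $|\zeta+\lambda|\ge\rho$.

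Identity (8) holds with $\eta_i$ and $\zeta\eta_i$ in place of $\mathbf y_i$ and $\mathbf u_i$. Multiplying it by $\bar\eta_i$ and summing gives $(\zeta+\lambda)M=\sum_{i,j}J_{ij}\bar\eta_i\eta_j$. By the Cauchy–Schwarz inequality,

$$(\rho M)^2\le\rho M\sum_{i,j}J_{ij}|\eta_j|^2.$$

Thus $\sum_{i,j}J_{ij}(|\eta_j|^2-|\eta_i|^2)\ge0$, which is (10) by (5).

Finally, $p_{bj}>0$ for $j\in\partial U$. By (10), the rational row vector $(F_j/\sqrt{p_{bj}})_{j\in\partial U}$ has norm at most one in the open right half plane, apart from finitely many points. Its $H_\infty$ norm is therefore at most one. Applying it to the signals $\sqrt{p_{bj}}\,\mathbf y_j$ gives (4). ∎

The comparison with [4] is geometric. That test requires $1/T(s)$, for $\operatorname{Re}s\ge0$, to avoid the open disc with diameter $[-2\alpha\Delta,0]$. Condition (9) requires it to avoid only a strip with rounded ends, of half-width $\alpha\kappa$, inscribed along that diameter. So every undirected SISO network that passes the test of [4] also satisfies (9).

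### B. Graph Families: Topology-Based Characterization

We now take simple graphs with unit weights, and ask when the exposure stays bounded. Edge cuts cannot settle this. Start from one edge, and repeatedly erect a triangle on every newly created edge. The resulting pieces of the Farey graph are outerplanar, yet the ends of the first edge are joined by arbitrarily many edge-disjoint paths.

For a nonempty connected set $S$ and a vertex $i\notin S$, let $e(i,S)$ be the number of edges from $i$ to $S$. Let $\theta(i,S)$ be the largest number of vertices in $\partial X\cap\partial Z$, over disjoint connected sets $X\ni i$ and $Z\supseteq S$. Contracting $X$ and $Z$ shows that the graph has $K_{2,\theta(i,S)}$ as a minor.

**Lemma 2.** *In a connected simple graph with unit weights, every nonempty connected set $S$ and vertex $i\notin S$ satisfy*

$$c(i,S)\le e(i,S)+\tfrac{15}2\,\theta(i,S).$$

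*Proof.* We use strong induction on the number of vertices, and write $\theta=\theta(i,S)$. Call the neighbors of $i$ outside $S$ *marked*. In the construction of the layers below, sets and boundaries are taken in $\Gamma-i$.

For a connected set $Y\supseteq S$, let $\overline Y$ be obtained by adding unmarked neighbors for as long as possible. Call $Y$ *closed* if $Y=\overline Y$. The boundary of a closed set is entirely marked. Taking $X=\{i\}$ and $Z=Y$ therefore shows that $|\partial Y|\le\theta$.

*Layers.* Let $\nu(Y)$ count the marked vertices in $Y$. Among the closed sets that maximize the score $2|\partial Y|-\nu(Y)$, choose a largest one, $Y_0$. The score of $\overline S$ is nonnegative, so $\nu(Y_0)\le2\theta$. Define

$$S_l=\partial Y_{l-1}\ \ (l=1,2,3),\qquad Z_l=Y_{l-1}\cup S_l,\quad Y_l=\overline{Z_l}\ \ (l=1,2).$$

Each $S_l$ has at most $\theta$ vertices, all of them marked.

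For $l=1,2$, call the components of $Y_l\setminus Z_l$ the *cells* of level $l$. A cell consists of unmarked vertices and has a neighbor in $S_l$. All of its outside neighbors in $\Gamma$ lie in $S_l\cup S_{l+1}$. Say that $v\in S_l$ *leads to* $v'\in S_{l+1}$ if the two are adjacent, or are both adjacent to one cell of level $l$. For each $v'\in S_{l+1}$, some vertex of $S_l$ leads to $v'$.

We claim that no vertex of $S_1\cup S_2$ leads to two vertices. Suppose that $v\in S_1$ does. Then $\overline{Y_0\cup\{v\}}$ has one more marked vertex than $Y_0$, and its boundary contains $S_1\setminus\{v\}$ and two further vertices. Its score exceeds that of $Y_0$, a contradiction.

Suppose instead that $v'\in S_2$ does, and choose $v\in S_1$ leading to $v'$. Add $v$ to $Y_0$ and take the closure, then add $v'$ and take the closure again. The result has two more marked vertices than $Y_0$, and at least one more boundary vertex. It is a larger closed set whose score is no smaller, again a contradiction.

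By the claim, for $l=1,2$, at most $\theta$ edges join $S_l$ to $S_{l+1}$, and each cell of level $l$ has at most one neighbor in $S_{l+1}$.

*Test function.* Set $f=1$ on $Z_1$, set $f=\frac12$ on $S_2$, and set $f=0$ outside $Y_2$, including at $i$. It remains to define $f$ on the cells. If a cell of level $l$ has no neighbor in $S_{l+1}$, give it the value of $f$ on $S_l$. Its edges then contribute nothing to the sum in (3).

Any other cell $Q$ of level $l$ has a unique neighbor $v_Q\in S_{l+1}$. Let $\Gamma_Q$ be the graph induced on $Z_l\cup Q\cup\{v_Q\}$, with the edges between $v_Q$ and $Z_l$ deleted. Let $\theta_Q$ be the value of $\theta(v_Q,Z_l)$ in $\Gamma_Q$. This graph is connected and omits $i$. By induction, its conductance from $v_Q$ to $Z_l$ is at most $\frac{15}2\theta_Q$. The values of $f$ on $S_l$ and $S_{l+1}$ differ by $\frac12$. So $f$ can be chosen on $Q$ in such a way that the edges meeting $Q$ contribute at most $\frac{15}8\theta_Q$.

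For each fixed level, $\sum_Q\theta_Q\le\theta$. To see this, take sets $X_Q\ni v_Q$ and $Z_Q\supseteq Z_l$ attaining $\theta_Q$. Then $X_Q\subseteq Q\cup\{v_Q\}$ and $Z_Q\subseteq Z_l\cup Q$, and the $\theta_Q$ common neighbors lie in $Q$. Every $v_Q$ is marked, so the sets

$$X=\{i\}\cup\bigcup_QX_Q,\qquad Z=Z_l\cup\bigcup_QZ_Q$$

are connected in $\Gamma$. They are disjoint, and all of the common neighbors are distinct and lie outside both.

*Total.* The edges at $i$ contribute at most

$$e(i,S)+\nu(Y_0)+|S_1|+\tfrac14|S_2|\le e(i,S)+\tfrac{13}4\theta.$$

The edges between consecutive sets $S_l$ contribute at most $\frac12\theta$. The edges meeting cells contribute at most $\frac{15}4\theta$. On all other edges $f$ is constant. Since $1-f$ is admissible in (3), we obtain $c(i,S)\le e(i,S)+\frac{15}2\theta$. ∎

A family $\mathcal F$ of simple graphs is *minor-closed* if it is closed under deleting vertices, deleting edges and contracting edges, with loops and repeated edges discarded. We say that a subsystem is *propagation stable on $\mathcal F$* if the unit-weight network on every connected member is propagation stable. Put

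$$r(\mathcal F)=\sup\{r:\ K_{2,r}\in\mathcal F\}.$$

We assume that $\mathcal F$ contains the three-vertex path $K_{2,1}$, since otherwise its connected members have at most two vertices.

**Theorem 4.** *Fix $\alpha>0$. Let $\mathcal F$ be such a minor-closed family, let $r=r(\mathcal F)$, and let the subsystem be nonsingular.*

1) *If $r<\infty$, then margin $\frac{17}2\alpha r$ is sufficient for propagation stability on $\mathcal F$, and $\|G_{\alpha r}\|_\infty\le1/(\alpha r)$ is necessary.*

2) *If $r=\infty$, then the subsystem is propagation stable on $\mathcal F$ if and only if it is passive.*

*Consequently, some nonsingular non-passive subsystem is propagation stable on $\mathcal F$ if and only if $r(\mathcal F)<\infty$.*

*Proof.* Let $r<\infty$. Consider a front $S$ and a vertex $i\notin S$ in a connected member of $\mathcal F$. The set $S$ is connected, and $\theta(i,S)\le r$. If $S$ is a single vertex, then $e(i,S)\le1\le r$. If $S=W\cup\partial W$, the neighbors of $i$ in $S$ are common neighbors of $\{i\}$ and $W$, so again $e(i,S)\le r$. Lemma 2 gives $\kappa\le\frac{17}2r$, and Theorem 2 gives sufficiency.

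Now suppose that the network on $K_{2,n}$ is propagation stable. Let $q$ and $b$ form the side of size two, with the source at $q$. The other $n$ vertices form a separating cutset, and by symmetry they have a common output $\mathbf y_0$. Since $\mathbf u_b=\alpha n(\mathbf y_0-\mathbf y_b)$, we have $\mathbf y_b=\alpha nG_{\alpha n}\mathbf y_0$. This is the situation of the single-incoming-edge example in [4], reached here by symmetry. Lemma 1 gives $\|G_{\alpha n}\|_\infty\le1/(\alpha n)$. Taking $n=r$ completes part 1.

If $r=\infty$, this bound holds for every $n$. Thus every trajectory satisfies $\|\mathbf u+\alpha n\mathbf y\|^2\ge(\alpha n)^2\|\mathbf y\|^2$, that is,

$$\|\mathbf u\|^2+2\alpha n\int_0^\tau\mathbf u^T\mathbf y\,dt\ge0.$$

Letting $n\to\infty$ proves passivity. Conversely, a passive subsystem has every margin, so Theorem 2 applies to every graph.

The final statement follows because Section V exhibits nonsingular non-passive subsystems with arbitrarily large margin. ∎

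Forests have $r=1$ and outerplanar graphs have $r=2$. Series-parallel graphs and planar graphs have $r=\infty$.

## V. Example

Consider the damped second-order subsystem studied in [4], with

$$T(s)=\frac1{s^2+ds},\qquad d>0.$$

It models linearized swing dynamics with uniform inertia and damping. It is nonsingular, and it is not passive, since $\operatorname{Re}T(\mathrm j\omega)=-1/(\omega^2+d^2)<0$. The sufficient condition of [4] is $d^2\ge2\alpha\Delta$.

Here $G_\lambda(s)=1/(s^2+ds+\lambda)$ is stable for all $\lambda>0$. If $d^2\ge2k$ and $\lambda\ge k$, then

$$|G_\lambda(\mathrm j\omega)|^{-2}=(\lambda-\omega^2)^2+d^2\omega^2\ge(\lambda-\omega^2-k)^2+2k\lambda-k^2\ge k^2.$$

If $d^2<2k$, then $|G_k(\mathrm j\omega)|^{-2}=k^2+(d^2-2k)\omega^2+\omega^4$, which is less than $k^2$ for small $\omega\ne0$. So having margin $k$, and satisfying $\|G_k\|_\infty\le1/k$, are each equivalent to $d^2\ge2k$. By Theorem 2, every undirected network of these subsystems with

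$$d^2\ge2\alpha\kappa$$

is propagation stable.

**Corollary 2.** *Consider this subsystem with unit edge weights.*

1) *A tree with at least two vertices is propagation stable if and only if $d\ge\sqrt{2\alpha}$.*

2) *The graph $K_{2,r}$ is propagation stable if and only if $d\ge\sqrt{2\alpha r}$.*

3) *On a minor-closed family with $1\le r=r(\mathcal F)<\infty$, the bound $d\ge\sqrt{2\alpha r}$ is necessary, and $d\ge\sqrt{17\alpha r}$ is sufficient. If $r(\mathcal F)=\infty$, no damping is sufficient.*

*Proof.* A tree has $\kappa=1$, which gives sufficiency in part 1. For necessity, place the source at the neighbor of a leaf $b$. Then $\mathbf y_b=\alpha G_\alpha\mathbf y_q$, and Lemma 1 applies.

In part 2, sufficiency follows from $\kappa\le\Delta=r$ when $r\ge2$, and from part 1 when $r=1$. Necessity was shown in the proof of Theorem 4. Part 3 is Theorem 4 for this subsystem. ∎

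The two bounds in part 3 differ by the factor $\sqrt{17/2}<3$. We do not know the best constant.

Two limits of the analysis should be noted. First, exposure can be conservative for an individual graph. The unit-weight complete graph has $\kappa=N/2$, yet all outputs other than the source's equal $\alpha G_\alpha\mathbf y_q$, so $d^2\ge2\alpha$ suffices. Second, Corollary 1 fails for directed networks. In a one-way chain, each link of weight $g>d^2/(2\alpha)$ amplifies low frequencies, and enough such links overcome any weak first link.

Finally, a star with $r$ leaves and the graph $K_{2,r}$ have the same largest degree when $r\ge2$, so the local test treats them alike. Their exact damping requirements are $\sqrt{2\alpha}$ and $\sqrt{2\alpha r}$. In the star, a disturbance from a leaf reaches the hub through one edge, and the other edges only load it. In $K_{2,r}$, a disturbance from one hub splits along $r$ routes and reaches the other hub through all of them at once.

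## References

[1] R. Pates and K. Yamamoto, "Scale free bounds on the amplification of disturbances in mass chains," arXiv:1802.07040, 2018.

[2] S. Stüdli, M. M. Seron and R. H. Middleton, "Network systems and string stability," arXiv:1702.05826, 2017.

[3] S. Sarker and S. Roy, "On the spatial pattern of input-output metrics for a network synchronization process," arXiv:2207.10868, 2022.

[4] S. Roy, S. Sarker and M. Xue, "Propagation stability concepts for network synchronization processes," arXiv:2210.04370, 2022.

[5] Z. Li, Z. Duan and G. Chen, "On $H_\infty$ and $H_2$ performance regions of multi-agent systems," *Automatica*, vol. 47, 2011.

[6] M. Tyloo, L. Pagnier and P. Jacquod, "The key player problem in complex oscillator networks and electric power grids: Resistance centralities identify local vulnerabilities," *Science Advances*, vol. 5, 2019.

[7] D. J. Kleitman and D. B. West, "Spanning trees with many leaves," *SIAM Journal on Discrete Mathematics*, vol. 4, 1991.

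[8] N. Bousquet, T. Pierron and A. Wesolek, "A note on highly connected $K_{2,\ell}$-minor free graphs," arXiv:2301.02133, 2023.

[9] L. M. Pecora and T. L. Carroll, "Master stability functions for synchronized coupled systems," *Physical Review Letters*, vol. 80, 1998.

[10] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.
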